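# Modular Formulations of Wastewater Treatment Networks: An Exponential Price for Linear Contaminant Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In source-based formulations of the generalized pooling problem, an additional chemical component adds only linear constraints. In the formulation of Cheng and Li for a wastewater treatment network with $n$ units, each contaminant adds $n(n+1)$ bilinear terms. We study how far this can be reduced by exact *modular* formulations. These consist of a core that does not depend on the contaminants and one block per contaminant. Their coefficients are given by tame formulas, and each design has one core solution that serves all contaminants.

For $\sigma$ sources, we construct such a formulation with linear blocks and $O(\sigma n2^n)$ bilinear terms in the core. Without inlet concentration limits, $O(\sigma2^n)$ terms suffice. We prove that for $n\ge9$, linear blocks require $\Omega(\sigma2^n)$ nonlinear terms, even when linear constraints and binary variables are free and logarithms and powers are allowed. We also prove a trade-off: if $\sigma$ and the core are polynomial in $n$, then each block needs $\Omega(n/\log n)$ nonlinear terms. For single-source treatment trains without inlet limits, the trade-off is tight up to a constant factor in the exponent.

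*Keywords:* Wastewater treatment, Multi-commodity flow, Exact formulation, Lower bound

## 1. Introduction

A wastewater treatment network (WWTN) routes polluted streams through treatment units so that every contaminant stays within its limits. Its design is usually posed as a bilinear program over a superstructure [1, 2]. The list of contaminants can be long. If one set of flows must cope with uncertain loads or removal ratios, each scenario acts as a further contaminant. It therefore matters what one more contaminant adds to the nonconvex part of the model.

For the generalized pooling problem (GPP), where nothing is removed, it adds nothing. Alfaki and Haugland [3] use one commodity per source, and all quality constraints are then linear. Boland et al. [4] give related formulations. Cheng and Li [5] extended the commodity approach to the WWTN. They argued that $m$ contaminants in general require $m$ commodities of fixed composition. Their formulation has $(m+1)n(n+1)$ bilinear terms, and they proposed looking for other commodity formulations. Later work on pooling, such as [6, 7], strengthens the convex relaxations. We know of no exact WWTN formulation in which contaminants enter linearly, and of no lower bound beyond the dimension count in [5].

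The main contribution of this paper is to show that the linearity of the GPP can be recovered, and to determine its cost for the modular formulations defined in Section 2. With linear blocks, the least number of nonlinear terms in the core is bounded as follows.

| Contaminants allowed | Lower bound | Upper bound |
|---|---|---|
| No inlet limits, $n\ge9$ | $\sigma2^n/12$ | $12\sigma2^n$ |
| Arbitrary, $n\ge9$ | $\sigma2^n/12$ | $(2\sigma+3)(n+1)2^n$ |
| Each removed by at most $d$ units, with $d\ge3$ and $\sigma$ fixed | $\Omega(n^d)$ | $O(n^{d+3})$ |

A constant number of nonlinear terms per contaminant does not avoid the exponential growth in $n$.

Several ingredients come from elsewhere. The construction uses the multi-affine dependence of determinants on diagonal parameters, familiar from the mapping theorem of control theory [8]. It also uses the Schur complement recursion for principal minors [9]. Making a family of constraints linear by lifting is the linearization method of range searching [10]. Reducing a membership test to a function that vanishes on a hypersurface is standard in algebraic complexity [11], and Proposition 5 is a form of the generalized Wronskian argument [12]. The new steps are those that handle arbitrary auxiliary variables and nonlinear blocks (Proposition 3) and physically admissible removal ratios (Proposition 4).

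The rest of the paper is organized as follows. Section 2 states the problem. Section 3 introduces the commodities, and Section 4 builds the formulation. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Statement

### 2.1. Problem Description

There is a set $S$ of $\sigma$ sources with flows $\beta_s>0$, a set $T=\{1,\dots,n\}$ of $n\ge2$ units with capacities $\eta_t>0$, and a discharge $o$. These data are arbitrary but fixed. A pipe leads from every $i\in S\cup T$ to every $j\in T\cup\{o\}$.

A *design* is a vector of pipe flows $F_{ij}\ge0$ such that, with $F_j=\sum_iF_{ij}$,

$$\sum_jF_{sj}=\beta_s\quad(s\in S),\qquad \sum_jF_{tj}=F_t\le\eta_t\quad(t\in T).\tag{1}$$

The split fractions are $x_{sj}=F_{sj}/\beta_s$ and, when $F_t>0$, $x_{tj}=F_{tj}/F_t$.

A unit is *active* if a source reaches it along pipes with positive flow. The other units can carry only a closed circulation, which can be deleted. A design is *proper* if they carry no flow.

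The set of units that cannot reach the discharge has no outflow, hence no inflow. So every active unit reaches the discharge, and the matrix of split fractions among active units has spectral radius below one.

A *contaminant* is a triple $\kappa=(\alpha,\gamma,\theta)$ of source loads $\alpha_s\ge0$, removal ratios $\gamma_t\in[0,1]$ and concentration limits $\theta_j\ge0$. Put $r_t=1-\gamma_t$. The load $g_j$ entering $j$ is zero at inactive units. Elsewhere it is the unique solution of

$$g_j=\sum_s\alpha_sx_{sj}+\sum_{t\text{ active}}r_tg_tx_{tj}.\tag{2}$$

The design is *feasible for* $\kappa$ if $g_j\le\theta_jF_j$ for all $j\in T\cup\{o\}$. This is the model of [5] without its a priori bounds on the loads. Those bounds hold for all recycle-free designs, which are the only designs used in our lower bounds.

Let $\mathcal K_d$ be the class of contaminants with at most $d$ nonzero removal ratios. Thus $\mathcal K_0$ is the pooling case and $\mathcal K_n$ is the general case. Let $\mathcal K_d^0$ be the subclass with $\theta_t=\max_s\alpha_s/\beta_s$ for all $t\in T$. No stream can exceed this concentration, so these contaminants have *no inlet limits*. Write $B(n,d)=\sum_{i=0}^{d}\binom ni$.

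### 2.2. Modular Formulations

Call a set or function *tame* if it is definable, with real parameters, in the structure $\mathbb R_{\mathrm{an},\exp}$. This includes everything described by finitely many arithmetic operations, powers, exponentials, logarithms, comparisons and real quantifiers.

A *nonlinear term* is an equation $w=h(u,v)$ in three variables, with $h$ tame. A bilinear term is the case $h(u,v)=uv$. A *modular formulation* has two parts.

- The **core** does not depend on the contaminants. It has continuous and binary variables $y$, which include the pipe flows. It consists of linear constraints, which include (1) and $F\ge0$, and of $k$ nonlinear terms.
- The **block** is copied once for each contaminant $\kappa$. It has private continuous and binary variables $y'$. It consists of linear constraints in $(y,y')$ and of $\ell$ nonlinear terms. Its coefficients and its functions $h$ may depend tamely on $\kappa$.

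The numbers of variables and of linear constraints are finite but unrestricted. The formulation is *exact* for a class $\mathcal K$ if both conditions below hold.

**(E1)** For $\kappa\in\mathcal K$, every solution of the core and the block of $\kappa$ gives a design feasible for $\kappa$.

**(E2)** Every proper design has a core solution $y$ that extends to a solution of the block of each $\kappa\in\mathcal K$ for which the design is feasible.

Condition (E2) says that the formulation remains correct for infinite lists of contaminants, such as uncertainty sets. It follows from correctness for finite lists in two common cases. One is when the design determines $y$. The other is when the core together with any one block has a compact solution set, by the finite intersection property.

The source-based formulation of the GPP is modular for $\mathcal K_0$, with $\ell=0$. The contaminant flow formulation [1, 2] is modular with $k=\ell=n(n+1)$. The bilinear equations of [5] become those of the contaminant flow formulation after a linear change of variables.

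## 3. Modeling Contaminants with Subset Commodities

### 3.1. A Simple Example

Suppose for illustration that there is one source and one unit, which recycles the fraction $x<1$ of its outlet. The discharged load is

$$g_o=\alpha\Big(x_{so}+\frac{r\,x_{s1}(1-x)}{1-rx}\Big).$$

After multiplication by $1-rx$, the discharge limit reads

$$\alpha\big[(1-r)x_{so}+r(1-x)\big]\le\theta_o\beta(1-rx).$$

This is linear in the split fractions for every contaminant. Each side interpolates between a unit that removes everything ($r=0$) and a unit that removes nothing ($r=1$).

### 3.2. Commodity Representation of a Load

Let $x$ be split fractions for which $X=(x_{tu})_{t,u\in T}$ has spectral radius below one. For $J\subseteq T$, let $X_J$ be the principal submatrix on $J$, and put $D^J=\det(I-X_J)>0$.

The *weight* of a walk is the product of its split fractions. Let $P^J_{ij}$ be the total weight of the walks from $i$ to $j$ that have at least one arc and all interior nodes in $J$. Then $\beta_sP^J_{sj}$ is the flow arriving at $j$ that came from source $s$ and has so far passed only units in $J$. We call it *commodity* $(s,J)$. Finally, put

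$$\pi_J(r)=\prod_{t\in J}r_t\prod_{t\notin J}(1-r_t).$$

**Proposition 1.** *For every contaminant and every $j\in T\cup\{o\}$,*

$$g_j\sum_{J\subseteq T}\pi_J(r)D^J=\sum_{J\subseteq T}\pi_J(r)D^J\sum_s\alpha_sP^J_{sj},$$

*and the sum on the left is positive.*

*Proof.* Let $R=\operatorname{diag}(r)$, $b_j=\sum_s\alpha_sx_{sj}$ and $\Delta=\det(I-RX)$. Let $b_T$ be the row $(b_t)_{t\in T}$ and $x_{Tj}$ the column $(x_{tj})_{t\in T}$. By (2),

$$g_j=b_j+b_T(I-RX)^{-1}Rx_{Tj}.$$

The Schur complement formula gives

$$\Delta g_j=\det\begin{pmatrix}I-RX&-Rx_{Tj}\\ b_T&b_j\end{pmatrix}.$$

The parameter $r_t$ occurs only in row $t$, and occurs affinely. So $\Delta$ and $\Delta g_j$ are affine in each $r_t$ separately. Any such function satisfies $f(r)=\sum_J\pi_J(r)f(\mathbf 1_J)$.

At $r=\mathbf 1_J$ we have $\Delta=D^J$ and $g_j=\sum_s\alpha_sP^J_{sj}$. This proves the identity. The $\pi_J(r)$ are nonnegative and sum to one, which proves positivity. ∎

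## 4. A Formulation with Linear Blocks

We now treat $P^J$ and $D^J$ as variables. For $J\neq\emptyset$, write $t=\max J$ and $J^-=J\setminus\{t\}$. Put $P^\emptyset=x$ and $D^\emptyset=1$. The index $j$ ranges over $T\cup\{o\}$.

**The SC Formulation**

The core consists of (1), $F\ge0$, and

$$x\ge0,\quad\sum_jx_{ij}=1,\quad F_{sj}=\beta_sx_{sj},\quad F_{uj}=F_ux_{uj}\qquad(i\in S\cup T,\ s\in S,\ u\in T),\tag{SC-1}$$

$$P^J_{ij}=P^{J^-}_{ij}+P^J_{it}P^{J^-}_{tj}\qquad(J\ne\emptyset,\ i\in S\cup\{t+1,\dots,n\}),\tag{SC-2}$$

$$D^J=D^{J^-}\big(1-P^{J^-}_{tt}\big)\quad(J\neq\emptyset),\qquad D^T\zeta=1,\tag{SC-3}$$

$$G^J_{sj}=D^JP^J_{sj},\qquad E^J_j=D^JF_j\qquad(J\subseteq T,\ s\in S).\tag{SC-4}$$

Here $\zeta$ is a free variable. The block of $\kappa$ is the linear system

$$\sum_J\pi_J(r)\Big(\sum_s\alpha_sG^J_{sj}-\theta_jE^J_j\Big)\le0\qquad(j\in T\cup\{o\}).\tag{SC-5}$$

**Proposition 2.** *There are exact modular formulations with $\ell=0$ and only bilinear terms, with*

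*(a) $k\le(2\sigma+3)(n+1)2^n$ for $\mathcal K_n$;*

*(b) $k\le(4\sigma+8)2^n$ for $\mathcal K_n^0$;*

*(c) $k=O\big((\sigma+n)n^2B(n-1,d)\big)$ for $\mathcal K_d$.*

*Proof.* Suppose first that $X$ has spectral radius below one. The walk sums of Section 3.2 satisfy (SC-2), as one sees by splitting a walk at its last interior visit to $t$. The determinants satisfy (SC-3) by the Schur complement formula. In particular $1-P^{J^-}_{tt}>0$.

These values are the only solution. Given the values for $J^-$, the equation with $j=t$ determines $P^J_{it}$, and the other equations then determine the rest. By Proposition 1, (SC-5) is therefore equivalent to $g_j\le\theta_jF_j$ for all $j$.

For (E2), take a proper design and set $x_{uo}=1$ at units without flow. Then $X$ has spectral radius below one, and the preceding argument applies.

For (E1), take any core solution. Since $D^T\ne0$, the numbers $1-P^{J^-}_{tt}$ are nonzero along the chain $J=\{1,\dots,t\}$. Along this chain, (SC-2) performs Gaussian elimination on $I-X$ with these numbers as pivots. Hence $\det(I-X)=D^T\neq0$. The matrix $X$ is nonnegative with row sums at most one, so the Perron–Frobenius theorem puts its spectral radius below one. The first part of the proof applies again. Units without flow receive no load, so their split fractions play no role.

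(a) There are $2^{t-1}$ sets with maximum $t$. So (SC-1) and (SC-2) together contain

$$n(n+1)+(n+1)\sum_{t=1}^n2^{t-1}(\sigma+n-t)=(n+1)(\sigma+1)(2^n-1)$$

products. There are $2^n$ products in (SC-3), and at most $(\sigma+1)(n+1)2^n$ in (SC-4).

(b) Keep only $j=o$ in (SC-4) and (SC-5), and only $j\in\{t,\dots,n,o\}$ in (SC-2). The retained equations refer only to retained variables, so the argument above is unchanged. With $i=n-t$, the number of products in (SC-2) is at most

$$2^{n-1}\sum_{i\ge0}2^{-i}(\sigma+i)(i+2)=(3\sigma+5)2^n.$$

Since $F_o$ is constant, (SC-4) needs at most $\sigma2^n$ products. The remaining products number $2^n+n(n+1)\le3\cdot2^n$.

(c) For $\kappa\in\mathcal K_d$, we have $\pi_J(r)=0$ unless $|T\setminus J|\le d$. Keep $\emptyset$ and the sets $J$ with $|\{1,\dots,\max J\}\setminus J|\le d$. This family is closed under $J\mapsto J^-$. It contains the chain used above and every set that is needed in (SC-5). It has at most $nB(n-1,d)$ nonempty members, and each contributes $O((\sigma+n)n)$ products. ∎

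## 5. Lower Bounds

Throughout this section, a *box* is an open box, and

$$N=3k+(\sigma+n)(n+1).$$

We use the following standard facts about tame sets [13, 14].

**(T1)** A point can be chosen tamely from each nonempty fiber of a tame set.

**(T2)** A tame function on a box is analytic on a smaller box. If finitely many tame sets cover a box, one of them contains a box.

**(T3)** A product of $\ell$ graphs of tame functions of two variables contains no submanifold of dimension greater than $2\ell$.

A differential form *vanishes on* a submanifold if its pullback to that submanifold is zero.

### 5.1. Treatment Trains

Fix a source $s_1$. A *train* is described by fractions $z_t$ for the *stages* $t=1,\dots,n-1$, and $z_s$ for the sources $s\ne s_1$. Thus $z$ has $p=n+\sigma-2$ coordinates. We also set $z_{s_1}=z_o=1$.

Source $s$ sends the fraction $1-z_s$ of its water to unit $n$, whose outlet is discharged. The remaining flow $F_*=\sum_s\beta_sz_s$ passes the stages in order. Stage $t$ treats the fraction $z_t$ and lets the rest bypass it.

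In the superstructure, each portion is piped directly to the next unit that treats it. With $o$ ordered after the stages, the flows into $j\in\{1,\dots,n-1,o\}$ are

$$F_{sj}=\beta_sz_sz_j\prod_{u<j}(1-z_u),\qquad F_{tj}=F_*z_tz_j\prod_{t<u<j}(1-z_u)\quad(t<j),$$

where $t$ and $u$ are stages.

For small $z_t$ and for $z_s$ near one, the capacities are respected. So $F(z)$ is a proper design for all $z$ in some box $U_0\subseteq(0,1)^p$. Since $z_s=1-F_{sn}/\beta_s$ and $z_t=F_t/F_*$, the differentials of the pipe flows span the cotangent space at every point.

Stage $t$ multiplies the load in the train by $(1-z_t)+r_tz_t=1-\gamma_tz_t$. Hence

$$g_o(z)=\Big(\sum_s\alpha_sz_s\Big)\prod_{t<n}(1-\gamma_tz_t)+r_n\sum_s\alpha_s(1-z_s).$$

A *test set* is a nonempty set $A$ of coordinates containing at most one source. Its *test contaminants* have no inlet limits, have any discharge limit, and have $\gamma_t\in(0,1)$ for the stages $t\in A$. In addition:

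- if $A$ contains no source, then $\alpha_{s_1}=1$;
- if $A$ contains the source $s$, then $\alpha_s=1$, $\alpha_{s_1}>0$ and $\gamma_n=1$.

All other loads and removal ratios are zero. These contaminants belong to $\mathcal K^0_{|A|}$. Up to a nonzero constant factor,

$$g_o(z)=\prod_{i\in A}(z_i-a_i),\qquad a_t=1/\gamma_t,\quad a_s=-\alpha_{s_1}.\tag{3}$$

The vector $a$ ranges over an open subset of $\mathbb R^A$, and $dg_o\ne0$ on $U_0$.

### 5.2. From a Formulation to Differential Forms

The first step shows that a block with $\ell$ terms detects the boundary of its feasible region through at most $2\ell+1$ functions from a space fixed by the core.

**Proposition 3.** *Take a modular formulation that satisfies (E1) and (E2) for $\mathcal K_d^0$ on train designs, and suppose $q=2\ell+1\le p$. Then there are a box $U\subseteq U_0$ and a space $V$ of analytic functions on $U$, containing the constants and of dimension at most $N+1$, with the following property.*

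*Let $W$ be the span of the forms $dv_1\wedge\dots\wedge dv_q$ with $v_i\in V$. For every test contaminant in $\mathcal K_d^0$ and every $z^0\in U$, some nonzero form in $W$ vanishes near $z^0$ on the level set of $g_o$ through $z^0$.*

*Proof.* **Choosing the core solution.** Consider the pairs $(z,y)$ in which $y$ is a core solution with pipe flows $F(z)$ that extends to the block of every test contaminant in $\mathcal K_d^0$ for which $F(z)$ is feasible. This set is tame. By (E2), its fibers over $U_0$ are nonempty.

By (T1) and (T2), we can choose $y(z)$ analytically on a box $U$. Its binary coordinates are then constant. Let $\varphi(z)\in\mathbb R^N$ list the pipe flows and the $3k$ variables that occur in the core's nonlinear terms. Let $V$ be spanned by $1$ and the coordinates of $\varphi$.

**Removing the other variables.** Fix a test contaminant, and choose its discharge limit so that $z\in U$ is feasible exactly when $g_o(z)\le g_o(z^0)$. Let $\psi\in\mathbb R^{3\ell}$ list the variables in the block's nonlinear terms. Let $M$ be the product of the graphs of those terms.

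Fix the core's binary variables at their values on $U$. For each assignment of the block's binary variables, the linear constraints of the core and the block define a polyhedron. Project it onto the coordinates $(\varphi,\psi)$. This gives finitely many polyhedra $Q$, and

$$z\text{ is feasible}\iff(\varphi(z),\psi)\in Q\text{ for some }Q\text{ and some }\psi\in M.\tag{4}$$

The forward implication follows from the choice of $y(z)$. For the converse, lift the point of $Q$. The lift satisfies all linear constraints and all nonlinear terms, so (E1) applies.

**The active constraints.** Let $H\subseteq U$ be a neighborhood of $z^0$ in its level set that is the graph of a rational function over a box. All points of $H$ are feasible. By (T1) and (T2), there is a nonempty open part $H'\subseteq H$ on which three things hold:

- one polyhedron $Q$ serves in (4);
- the witness $\psi(z)$ is analytic;
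- the set of active inequalities of $Q$ is constant.

Each inequality of $Q$ has the form $v_i(z)\ge c_i\cdot\psi$, with $v_i\in V$ and $c_i$ constant. Let $v$ be the vector of those $v_i$ whose inequalities are active on $H'$. Let $\rho$ be the maximum rank of $dv$ on $U$, and $\rho'$ the maximum rank of $d(v|_{H'})$. On $H'$, the vector $v$ is a linear function of $\psi(z)\in M$. Hence $\rho'\le2\ell$ by (T3).

**The rank drops on $H'$.** We claim that $\rho>\rho'$. Otherwise $\rho=\rho'$, and we choose $z\in H'$ at which $d(v|_{H'})$ has this rank. Then $dv$ has constant rank $\rho$ near $z$. So the fiber of $v$ through $z$ is locally a manifold of dimension $p-\rho$.

Its tangent space meets that of $H'$ in dimension $p-1-\rho$. The fiber therefore crosses $H'$, and contains infeasible points $z'$ arbitrarily near $z$.

But $(\varphi(z'),\psi(z))\in Q$ for such points. The active inequalities have unchanged values, and the others remain strict. This contradicts (4).

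**The form.** Choose $\rho'+1\le q$ coordinates of $v$ whose differentials are independent at some point of $U$. Their wedge product is nonzero and vanishes on $H'$. Wedge it with differentials of pipe flows to obtain a nonzero $q$-form in $W$. This form vanishes on $H'$. Since it is analytic and $H$ is connected, it vanishes on $H$. ∎

### 5.3. Two Properties of Analytic Functions

For physical data, the point $a$ in (3) lies outside the region where the functions in $V$ are defined. The next step moves it inside, where a level set degenerates into crossing hyperplanes.

**Proposition 4.** *Let $W$ be a finite-dimensional space of analytic $q$-forms on a box $U\subseteq\mathbb R^p$, and let $A$ be a nonempty set of coordinates. Suppose that for every $z\in U$ there is a nonempty open set of vectors $a\in\mathbb R^A$, with all $a_i\ne z_i$, for which some nonzero form in $W$ vanishes near $z$ on*

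$$\Big\{z':\ \prod_{i\in A}(z'_i-a_i)=\prod_{i\in A}(z_i-a_i)\Big\}.$$

*Then, for every $a\in U$, some nonzero form in $W$ vanishes on all the slices $U\cap\{z_i=a_i\}$, $i\in A$.*

*Proof.* For $z\in U$ and $c\in\mathbb R^A$, define a map $\Psi_{z,c}$ near the origin of $\{\tau\in\mathbb R^p:\sum_{i\in A}\tau_i=0\}$ by

$$\Psi_{z,c}(\tau)_i=z_i+c_i(e^{\tau_i}-1)\quad(i\in A),\qquad\Psi_{z,c}(\tau)_i=z_i+\tau_i\quad(i\notin A).$$

For $c_i=z_i-a_i$, it parametrizes the displayed hypersurface near $z$.

Fix $z$. Each Taylor coefficient of $\Psi_{z,c}^*\Omega$ at the origin is linear in $\Omega\in W$ and polynomial in $c$. Arrange these linear functionals as the rows of a matrix with $\dim W$ columns. A nonzero $\Omega$ with $\Psi^*_{z,c}\Omega=0$ exists exactly when all minors of order $\dim W$ vanish. These minors are polynomials in $c$. By hypothesis they vanish on an open set, so they vanish for every $c$.

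Now fix $a\in U$, and choose $\lambda>0$ so that $U$ contains the cube of radius $\lambda$ about $a$. For $0<\varepsilon<\lambda$, take $z=a+\varepsilon\mathbf 1_A$ and $c_i=\varepsilon$. We obtain $\Omega_\varepsilon\in W$, of norm one in a fixed norm, that vanishes near $z$ on

$$H_\varepsilon=\Big\{a+w:\ 0<w_i<\lambda\ (i\in A),\ \ |w_i|<\lambda\ (i\notin A),\ \ \prod_{i\in A}w_i=\varepsilon^{|A|}\Big\}.$$

This manifold is connected, because it is convex after $w_i$ is replaced by $\log w_i$ for $i\in A$. So $\Omega_\varepsilon$ vanishes on all of $H_\varepsilon$.

Let $\Omega\neq0$ be a limit of the $\Omega_\varepsilon$ along a sequence $\varepsilon\to0$. For $i\in A$, the manifold $H_\varepsilon$ is the graph

$$w_i=\varepsilon^{|A|}\Big/\prod_{u\in A\setminus\{i\}}w_u.$$

On compact sets where the other $w_u$, $u\in A$, are positive, this function tends to zero together with its first derivatives. Hence $\Omega$ vanishes on an open part of the slice $z_i=a_i$. By analyticity, it vanishes on the whole slice. ∎

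Order the multi-indices in $\mathbb N^p$ by total degree and then lexicographically, and denote this order by $\prec$. The *leading exponent* of a nonzero analytic function $v$ at $a$ is the first $\nu$ with $\partial^\nu v(a)\neq0$. If $v$ vanishes on the slice $z_i=a_i$, then $\nu_i\ge1$.

**Proposition 5.** *Let $V$ be a finite-dimensional space of analytic functions on a box $U$. There are a set $\Gamma\subseteq\mathbb N^p$ and a nonzero analytic function $\delta$ on $U$ such that:*

*(a) $|\Gamma|\le\dim V$, and $\Gamma$ is closed under decreasing coordinates;*

*(b) if $\delta(a)\ne0$, then the leading exponent at $a$ of every nonzero $v\in V$ lies in $\Gamma$.*

*Proof.* Let $f$ be a vector listing a basis of $V$. Work over the fraction field of the analytic functions on $U$. Let $\Gamma$ consist of those $\nu$ for which $\partial^\nu f$ is not in the span of $\{\partial^\mu f:\mu\prec\nu\}$. Then $|\Gamma|\le\dim V$.

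For $\nu\notin\Gamma$, clearing denominators gives

$$\delta_\nu\,\partial^\nu f=\sum_{\mu\prec\nu}c_\mu\,\partial^\mu f,$$

with analytic coefficients and $\delta_\nu\not\equiv0$. Differentiating gives a relation of the same kind, with the same leading coefficient $\delta_\nu$, for every $\nu'\ge\nu$ in the coordinatewise order. This proves (a).

The complement of $\Gamma$ has finitely many coordinatewise minimal elements. Let $\delta$ be the product of their functions $\delta_\nu$. Suppose that $\delta(a)\neq0$ and that $v$ has leading exponent $\nu'\notin\Gamma$ at $a$. Evaluating the relation for $\nu'$ at $a$ gives $\partial^{\nu'}v(a)=0$, a contradiction. ∎

### 5.4. The Size of the Core

**Theorem 1.** *Take a modular formulation that satisfies (E1) and (E2) on train designs, and let $N=3k+(\sigma+n)(n+1)$.*

*(a) If it does so for $\mathcal K^0_d$, where $1\le d\le n$, and if $\ell=0$, then*

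$$N+1\ \ge\ B(n-1,d)+(\sigma-1)B(n-1,d-1).$$

*In particular, $N+1\ge\sigma2^{n-1}$ when $d=n$.*

*(b) If it does so for $\mathcal K_n^0$, then for every $\ell\ge0$,*

$$N\ \ge\ 2^{(n-1)/(2\ell+1)-1}.$$

*Proof.* (a) Apply Proposition 3 with $q=1$, so that $W=\{dv:v\in V\}$. Take $\Gamma$ and $\delta$ for $V$ from Proposition 5, and fix $a\in U$ with $\delta(a)\ne0$.

Let $A$ be a test set with $|A|\le d$. By (3) and Propositions 3 and 4, some nonzero $dv\in W$ vanishes on every slice $z_i=a_i$ with $i\in A$. These slices are connected and contain $a$. So the nonzero function $v-v(a)\in V$ is zero on all of them.

Its leading exponent is therefore at least $\mathbf 1_A$ coordinatewise, and hence $\mathbf 1_A\in\Gamma$. Also $0\in\Gamma$. Including the empty set, there are $B(n-1,d)+(\sigma-1)B(n-1,d-1)$ such sets $A$. The claim follows from $|\Gamma|\le N+1$.

(b) Put $q=2\ell+1$. If $q\ge n-1$, the claim is trivial. Otherwise apply Proposition 3, and note that $\dim W\le N^q$.

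Write forms as $\Omega=\sum_{|I|=q}\Omega_I\,dz_I$. Apply Proposition 5 to each space $\{\Omega_I:\Omega\in W\}$, obtaining $\Gamma_I$ and $\delta_I$. Choose $a\in U$ at which every $\delta_I$ is nonzero.

Let $A$ be the set of all $n-1$ stages. By Proposition 4, some nonzero $\Omega\in W$ vanishes on every slice $z_t=a_t$ with $t\in A$. Choose $I$ with $\Omega_I\not\equiv0$. For $t\in A\setminus I$, the function $\Omega_I$ is zero on the slice $z_t=a_t$.

Hence $\mathbf 1_{A\setminus I}\in\Gamma_I$, and

$$2^{\,n-1-q}\le|\Gamma_I|\le\dim W\le N^q.$$

Taking $q$-th roots gives the claim. ∎

Since $\mathcal K_d^0\subseteq\mathcal K_d$, the theorem also applies when inlet limits are allowed.

**Corollary 1.** *For $n\ge9$, the least $k$ of an exact modular formulation with linear blocks satisfies*

$$\sigma2^n/12\le k\le12\sigma2^n\quad\text{for }\mathcal K_n^0,$$

$$\sigma2^n/12\le k\le(2\sigma+3)(n+1)2^n\quad\text{for }\mathcal K_n.$$

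*For $\mathcal K_d$ with $d\ge3$ and $\sigma$ fixed, it is $\Omega(n^d)$ and $O(n^{d+3})$. If $k$ and $\sigma$ are polynomial in $n$, every exact modular formulation for $\mathcal K_n^0$ or $\mathcal K_n$ has $\ell=\Omega(n/\log n)$.*

*Proof.* For $n\ge9$,

$$(\sigma+n)(n+1)+1\le\sigma\big((n+1)^2+1\big)\le\sigma2^{n-2}.$$

So Theorem 1(a) gives $3k\ge\sigma2^{n-2}$. The other statements follow directly from Proposition 2 and Theorem 1. ∎

### 5.5. Tightness of the Trade-off

On the designs used in its proof, the exponent in Theorem 1(b) is optimal up to a constant factor.

**Proposition 6.** *Let $\sigma=1$ and $0\le\ell<n$. There is a bilinear modular formulation of the train designs, exact for $\mathcal K_n^0$, with at most $\ell$ terms per block and*

$$k\le n^2+(\ell+1)\,2^{\lceil(n-1)/(\ell+1)\rceil}.$$

*Consequently, the least such $k$ satisfies $\log(k+n)=\Theta\big(\log n+n/(\ell+1)\big)$.*

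*Proof.* Number the source $0$ and put $F_0=\beta_{s_1}$. The core contains $z$ and the equations

$$F_{ij}=z_j\Big(F_i-\sum_{i<u<j}F_{iu}\Big)$$

for the forward pipes of the train. All other pipe flows are zero. This takes at most $n^2$ products.

Split the stages into $\ell+1$ groups of size at most $\lceil(n-1)/(\ell+1)\rceil$. Add to the core every squarefree monomial in the variables of each group, at the cost of at most one product each.

The product of the factors $1-\gamma_tz_t$ over one group is now linear in the core variables. The block multiplies the $\ell+1$ group products using $\ell$ terms, and imposes the discharge limit. The matching lower bound is Theorem 1(b). ∎

## 6. Concluding Remarks

The number of bilinear terms in a WWTN formulation need not grow with the number of contaminants. Commodities indexed by a source and a set of units make every contaminant constraint linear, as source commodities do for the GPP. Among modular formulations the price is exponential in the number of units. Without inlet limits it is $\Theta(\sigma2^n)$.

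Two gaps remain. With inlet limits, the bounds differ by a factor $O(n)$. For the full superstructure with a polynomial core, the number of terms per contaminant lies between $\Omega(n/\log n)$ and the $n(n+1)$ of [5].

The lower bounds do not cover approximate formulations, cores tailored to one list of contaminants, or nonlinear terms that mix several blocks. No computational advantage is claimed for the SC formulation. It is large, and some of its variables become unbounded as a design approaches a closed circulation.

## References

[1] B. Galan, I. E. Grossmann, Optimal design of distributed wastewater treatment networks, Ind. Eng. Chem. Res. 37 (1998) 4036–4048.

[2] P. M. Castro, H. A. Matos, A. Q. Novais, An efficient heuristic procedure for the optimal design of wastewater treatment systems, Resour. Conserv. Recycl. 50 (2007) 158–185.

[3] M. Alfaki, D. Haugland, A multi-commodity flow formulation for the generalized pooling problem, J. Global Optim. 56 (2013) 917–937.

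[4] N. Boland, T. Kalinowski, F. Rigterink, New multi-commodity flow formulations for the pooling problem, J. Global Optim. 66 (2016) 669–710.

[5] X. Cheng, X. Li, A multi-commodity flow formulation for the optimal design of wastewater treatment networks, Comput. Chem. Eng., doi:10.1016/j.compchemeng.2019.106681.

[6] S. S. Dey, B. Kocuk, A. Santana, Convexifications of rank-one-based substructures in QCQPs and applications to the pooling problem, J. Global Optim. 77 (2020) 227–272.

[7] M. Jalilian, B. Kocuk, Improved rank-one-based relaxations and bound tightening techniques for the pooling problem, arXiv:2306.10810.

[8] L. A. Zadeh, C. A. Desoer, Linear System Theory: The State Space Approach, McGraw-Hill, 1963.

[9] K. Griffin, M. J. Tsatsomeros, Principal minors, Part I: A method for computing all the principal minors of a matrix, Linear Algebra Appl. 419 (2006) 107–124.

[10] P. K. Agarwal, J. Matoušek, On range searching with semialgebraic sets, Discrete Comput. Geom. 11 (1994) 393–418.

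[11] P. Bürgisser, The complexity of factors of multivariate polynomials, Found. Comput. Math. 4 (2004) 369–396.

[12] A. Bostan, P. Dumas, Wronskians and linear independence, Amer. Math. Monthly 117 (2010) 722–727.

[13] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994) 19–56.

[14] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
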